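# Undecidability of triangle-type existence criteria for nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium problem with a continuous bifunction on a compact metric space has a solution if the bifunction satisfies the triangle inequality. We ask which weaker linear inequalities, that is, which weighted sums of triangle inequalities, give the same conclusion. We prove that no algorithm decides this question, even when the number of points in the inequality is a fixed large constant and only the weights vary. Here the bifunction is not required to vanish on the diagonal. For bifunctions that do, the corresponding question on approximate solutions is undecidable. It follows that, if ZFC is consistent, some true existence theorems of this kind cannot be proved in ZFC. The undecidability extends to systems of equilibrium problems.

**Keywords:** Equilibrium problems; triangle inequality; cyclic antimonotonicity; undecidability.

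## 1 Introduction

Given a nonempty subset $D$ of a metric space and a bifunction $f:D\times D\to\mathbb R$, the equilibrium problem asks for

$$\bar x\in D\ \text{ such that }\ f(\bar x,y)\ge 0\ \text{ for all } y\in D. \tag{EP}$$

Minimization problems, variational inequalities and Nash games fit this format [5]. The classical existence theory, which goes back to Ky Fan [9], rests on convexity. A second line of research [1, 4, 5, 8] replaces convexity with the triangle inequality

$$T(x,y,z):=f(x,y)+f(y,z)-f(x,z)\ge 0,\qquad \forall x,y,z\in D. \tag{1}$$

Castellani, Pappalardo and Passacantando [8] studied the convex cone $\mathcal A$ of bifunctions satisfying (1). They proved that (EP) is solvable when $f\in\mathcal A$, $D$ is compact and one section of $f$ has a weak semicontinuity property. They did not assume that $f$ vanishes on the diagonal.

Condition (1) was later relaxed to cyclic antimonotonicity [7] and to an ordinal version of it [12]. Each of these is an infinite family of conditions, one for every cycle length, whereas (1) is a single inequality. It is therefore natural to ask which single inequalities weaker than (1) still guarantee a solution. By Farkas' lemma, the homogeneous linear inequalities implied by (1) are those of the type

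$$F(x_1,\dots,x_N):=\sum_{a,b,c=1}^N w_{abc}\,T(x_a,x_b,x_c)\ge 0,\qquad \forall x_1,\dots,x_N\in D, \tag{2}$$

with $w_{abc}\ge0$. The points need not be distinct. When the weights are rational, we call $F$ a *form* in $N$ variables and write $\mathcal A_F$ for the class of bifunctions satisfying (2). We call $F$ *sufficient* if (EP) is solvable whenever $D$ is compact and $f\in\mathcal A_F$ is continuous.

Our main result, Theorem 4.1, states that there is an integer $N$ for which sufficiency of forms in $N$ variables is undecidable. Thus the generalizations of the triangle inequality approach admit no effective classification, even inside one finite-dimensional family. We deduce that there are existence theorems of this type which the method of [8], optimizing a section of $f$, cannot prove. We also treat approximate solutions and systems.

A classification of this kind has been achieved for bimatrix games with forbidden $2\times2$ subgames [6]. Our result is closer in spirit to the theorem of Hatami and Norine [10] on inequalities between graph densities, although the proofs are unrelated. Its computational ingredient is a theorem of Jeż and Okhotin [11] on sums and intersections of sets of integers. We turn their systems into linear inequalities for a single real sequence, and then into a single form.

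## 2 Properties of the classes $\mathcal A_F$

Each class $\mathcal A_F$ is a convex cone containing $\mathcal A$. It is stable under restriction and, more generally, under the substitution $f(\pi(x),\pi(y))$ for any map $\pi$ into $D$. We denote by $|F|$ the sum of the weights of $F$. Adding a constant $\varepsilon$ to $f$ increases $F$ by $\varepsilon|F|$. We shall often use the form

$$Q(z_0,\dots,z_t):=\sum_{i=1}^{t-1}T(z_0,z_i,z_{i+1})=\sum_{i=0}^{t-1}f(z_i,z_{i+1})-f(z_0,z_t). \tag{3}$$

Recall that $f$ is *cyclically antimonotone* if $\sum_{i=0}^{n-1}f(x_i,x_{i+1})\ge0$ whenever $n\ge1$ and $x_n=x_0$.

**Proposition 2.1.** *For a form $F$ the following are equivalent.*

*(i) $F$ is sufficient.*

*(ii) There is no periodic $U:\mathbb Z\to\mathbb R$ with $U(1)<0$ such that $U(y-x)$ belongs to $\mathcal A_F$.*

*(iii) Every $f\in\mathcal A_F$ is cyclically antimonotone.*

*(iv) (EP) is solvable whenever $D$ is compact, $f\in\mathcal A_F$ and every $f(\cdot,y)$ is upper semicontinuous.*

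*Proof.* (i)⇒(ii). A function $U$ as in (ii), of period $n$, defines a problem on $\mathbb Z_n$ with $f(x,x+1)<0$ for all $x$. This problem has no solution.

(ii)⇒(iii). Extend $x_0,\dots,x_{n-1}$ periodically and put $U(p)=\frac1n\sum_{i=0}^{n-1}f(x_i,x_{i+p})$. Then $U(b-a)$ is the average over $i$ of the bifunctions $f(x_{i+a},x_{i+b})$, so it belongs to $\mathcal A_F$. Hence $U(1)\ge0$.

(iii)⇒(iv). This implication is known [3, 7]. The restriction of (EP) to a finite set is solvable, since otherwise following negative values of $f$ would produce a negative cycle. The closed sets $\{x:f(x,y)\ge0\}$ therefore have the finite intersection property.

(iv)⇒(i) is immediate. □

**Remark 2.1.** For each period, the existence of $U$ in (ii) is a linear feasibility problem with rational data. So the forms that are not sufficient can be recursively enumerated.

**Example 2.1.** The form $Q(z_0,z_1,z_2,z_3)$ is sufficient. Indeed it gives $U(p+2)\le U(p)+2U(1)$, which is impossible for a periodic $U$ with $U(1)<0$. Its class contains all bifunctions with values in $[1,3]$, so it is larger than $\mathcal A$. On the other hand, $T(x,y,z)+T(x,z,y)=f(y,z)+f(z,y)$ is not sufficient: take period 3 and $(U(0),U(1),U(2))=(0,-1,1)$.

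Sufficiency also has a meaning for bifunctions that vanish on the diagonal.

**Proposition 2.2.** *Let $|F|=1$. Then $F$ is sufficient if and only if the following holds: for every compact $D$, every $\varepsilon>0$ and every continuous $f$ with $f(x,x)=0$ on $D$ and $F\ge-\varepsilon$ on $D^N$, there is $\bar x\in D$ with $f(\bar x,y)\ge-\varepsilon$ for all $y\in D$.*

*Proof.* If $F$ is sufficient, apply the definition to $f+\varepsilon$. Otherwise take $U$ as in Proposition 2.1(ii), of period $n$. Choosing all points equal in (2) gives $U(0)\ge0$. After adding a small constant we may assume $\varepsilon:=U(0)>0$. Then $U(y-x)-\varepsilon$ on $\mathbb Z_n$ violates the stated property. □

## 3 Encoding of the halting problem

Let $\mathbb N=\{1,2,\dots\}$. Fix a deterministic Turing machine with unary input whose halting set $H\subseteq\mathbb N$ is complete among recursively enumerable sets.

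**Definition 3.1.** A *set system* consists of unknowns $X_1,\dots,X_s\subseteq\mathbb N$, finite sets of *seeds* $S_1,\dots,S_s\subseteq\mathbb N$, and finitely many rules of the types

$$X_b\cap X_c\subseteq X_a,\qquad X_b+X_c\subseteq X_a,\qquad X_b-1\subseteq X_a,$$

where $X-1=\{k\in\mathbb N:k+1\in X\}$. Its *solution* is the least family of sets $X_a\supseteq S_a$ obeying the rules. The system is *anchored* if every $S_a$ is nonempty and every rule has an instance whose premises and conclusion are all seeds.

A statement $k\in X_a$ holds in the solution exactly when it has a derivation, that is, a finite tree of rule instances with seeds at the leaves. We write $X_b\subseteq X_a$ for $X_b\cap X_b\subseteq X_a$.

**Theorem 3.1.** [11] *If the base-4 expansions of the elements of $W\subseteq\mathbb N$ form a linear context-free language, then $W$ is a component of the solution of a set system with rules of the first two types.*

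The result in [11] covers all languages recognized by trellis automata, which include the linear context-free ones [14]. It provides a conjunctive grammar for $W$ written in unary. The binary normal form [13] of that grammar gives a set system after naming the intermediate sums and intersections.

**Lemma 3.1.** *There is an anchored set system, with $S_1=\{1\}$, $1\in S_2$ and no rule concluding in $X_1$, that has the following property. For $j\in\mathbb N$, let $m=2\cdot4^j$ and take the solution obtained after adding $m$ to $X_1$. Then:*

*(i) $X_2=\mathbb N$ if and only if $j\notin H$;*

*(ii) every true statement $k\in X_a$ has a derivation using only numbers not exceeding $k+m$.*

*Proof.* For $i\in H$, let $\omega_i$ be a word over $\{0,1\}$, starting with 1, that encodes the computation on input $i$, with every second configuration reversed. Let $n_i$ be the number with base-4 expansion $\omega_i\,2\,0^i$, and put $W=\mathbb N\setminus\{n_i:i\in H\}$.

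The expansions of the elements of $W$ form a linear language, by the standard argument on invalid computations [2]. A one-turn pushdown automaton guesses and verifies one of three defects: an error of format (including that of the first or last configuration), a mismatch between two consecutive configurations, or a mismatch between the input and the number of final zeros.

Let $W'$ be the set of multiples of 4 having a base-4 digit 2 or 3. Its expansions form a regular language. By Theorem 3.1, both $W$ and $W'$ are components of the solution of one system. Delete the empty components and the rules that never apply. Then add to the seeds an element of each component and a true instance of each rule, as well as $1\in W$ and $8\in W'$. The remaining components do not change. This is a single finite choice, independent of $j$.

Now add three new unknowns, with $S_1=\{1\}$, $S_2=\{1,9\}$, $S_3=\{1,2\}$, and the rules

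$$X_1\subseteq X_3,\quad X_3-1\subseteq X_3,\quad X_3\subseteq X_2,\quad W\subseteq X_2,\quad X_1+W'\subseteq X_2 .$$

The system is anchored. After adding $m$ we get $X_1=\{1,m\}$ and $X_3=\{1,\dots,m\}$. Since $W$ contains all odd numbers,

$$X_2=\{1,\dots,m\}\cup W\cup(m+W').$$

If $j\in H$, then $n_j-m$ is positive and has only digits 0 and 1, so $n_j\notin X_2$. Suppose $j\notin H$ and $n_i>m$. If $n_i-m$ had only digits 0 and 1, then $n_i$ would have a digit 2 or 3 in position $j$, forcing $i=j$. Hence $n_i-m\in W'$, and $X_2=\mathbb N$.

Finally, (ii) holds because the only rule with a premise larger than its conclusion acts inside $X_3$. □

We fix this system. From now on, the seeds do not include $m$. Put

$$K=5000,\qquad \kappa=K^2,\qquad \rho=\frac1{2^{s+1}\kappa}.$$

For a sequence $y=(y_0,\dots,y_s):\mathbb N\to\mathbb R^{s+1}$ we consider the following *tests* $\lambda(k,l)$. Each comes with a fixed argument, its *anchor*.

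- **(t1)** For each $a\ge1$ and each seed in $S_a$, the test $y_a(k)$, anchored at that seed.
- **(t2)** For each rule, according to its type, the test $y_b(k)+y_c(k)-y_a(k)$, or $y_b(k)+y_c(l)-y_a(k+l)$, or $2y_b(k+1)-y_a(k)$. It is anchored at an instance made of seeds.
- **(t3)** The two tests $\pm\big(16y_1(k+4)-32y_1(k+3)+24y_1(k+2)-8y_1(k+1)+y_1(k)\big)$, anchored at $k=1$.
- **(t4)** The test $y_2(k)+\rho y_0(k+1)-y_0(k)$, anchored at $k=1$.

We write $\lambda^*$ for the value of $\lambda$ at its anchor. Tests that do not involve $l$ are called unary. None of the tests depends on $j$.

**Lemma 3.2.** *From $j$ one can compute a rational linear combination $R(y)$ of $y_0(1),y_0(2),y_1(1),\dots,y_1(5)$ with the following properties.*

*(i) If $j\in H$, there is a nonnegative summable $y$ such that $R(y)>0$ and $\lambda(k,l)\ge\lambda^*=0$ for all tests and all $k,l$.*

*(ii) If $j\notin H$, $y$ is bounded, $\varepsilon\ge0$ and*

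$$\lambda(k,l)\ge\lambda^*-\kappa^{k+l}\varepsilon\qquad\text{for all tests and all }k,l\in\mathbb N, \tag{4}$$

*then $R(y)\le\varepsilon$.*

*Proof.* We construct $R$ while proving (ii). The letter $c$ denotes positive integers that may change from line to line. They are computed from $j$ alone, without knowing whether $j\in H$.

Adding a constant to a component of $y$ does not affect (4), and it will not affect $R$. So we assume $y_a(\min S_a)=0$ for $a\ge1$. By (t1), $|y_a(k)|\le c\varepsilon$ for $k\in S_a$, and $y_1(m)\ge-c\varepsilon$. Consequently every test (t2) is at least $-c\kappa^{k+l}\varepsilon$. Put $\mu=\max\{y_1(m),0\}$.

Let $k\in\mathbb N=X_2$. By Lemma 3.1(ii), after removing repetitions along branches, $k\in X_2$ has a derivation of height at most $s(k+m)$ using only numbers up to $k+m$. For a suitable $E=c\kappa^k\varepsilon$, the value of $y$ at each leaf is at most $\mu+E$. At any other node it is at most $E$ plus twice the largest value at a premise. Induction on the height gives

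$$y_2(k)\le 2^{s(k+m)+1}(\mu+E)\le c\,(2^s\kappa)^k(\mu+\varepsilon).$$

Since $y_2(1)=0$, test (t4) yields

$$y_0(k)-\rho y_0(k+1)\le y_0(1)-\rho y_0(2)+c\,(2^s\kappa)^k(\mu+\varepsilon).$$

Multiply by $(1-\rho)\rho^{k-2}$ and sum over $k\ge2$. The left side telescopes to $(1-\rho)y_0(2)$ because $y_0$ is bounded. The right side converges because $2^s\kappa\rho=1/2$. We obtain a computable $c_1$ with

$$y_0(2)-y_0(1)\le c_1(\mu+\varepsilon).$$

Let $\hat y$ be the sequence that agrees with $y_1$ at $1,\dots,5$ and makes the expression in (t3) constant in $k$. Then $L(y):=\hat y(m)-\hat y(1)$ is a computable rational combination of $y_1(1),\dots,y_1(5)$, unaffected by adding constants. By (t3) and induction, $|\hat y(m)-y_1(m)|\le c\varepsilon$. Hence $\mu\le L(y)+c\varepsilon$. So there is a computable $c_2>0$ such that

$$R(y):=\frac{y_0(2)-y_0(1)-c_1L(y)}{c_2}\le\varepsilon .$$

To prove (i), take $k_0\notin X_2$, so that $k_0\ge2$. Put $y_1(k)=2^{-k}(k-1)(k-m)^2$ and, for $a\ge2$,

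$$y_a(k)=\begin{cases}0&k\in X_a,\\2^{-k}&k\notin X_a,\end{cases}\qquad y_0(k)=\begin{cases}2^{-k_0}\rho^{k_0-k}&k\le k_0,\\0&k>k_0.\end{cases}$$

For every $a\ge1$, $y_a$ vanishes on $X_a$ and $y_a(k)\ge2^{-k}$ elsewhere. If the conclusion of a rule instance is false, so is one of its premises. Hence (t1) and (t2) are nonnegative and vanish at their anchors.

The tests (t3) vanish because the fourth difference of a cubic is zero. Test (t4) equals 0 at $k_0$ and $y_2(k)$ elsewhere. Finally $L(y)=0$ and $y_0(2)>y_0(1)$, so $R(y)>0$. □

We now store all components of $y$ in one real sequence. Put $r=s+4$.

**Definition 3.2.** A sequence $V:\mathbb N\to\mathbb R$ is *admissible* if $V(1)=0$, $V(2)=30$, $10\le V(p)\le12$ for $p\ge3$, and $V(p+r)\le V(p)$ for $p\ge2$.

A *filter* is an expression $\varphi(p)=\sum_{i=0}^{\ell}\alpha_iU(p+i)$ with rational coefficients. It is *positive* if all partial sums $\alpha_0+\dots+\alpha_i$ exceed 1. We consider finite sums

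$$\Lambda=\sum_i\Phi_i+\sum_{t=1}^{\ell}b_tU(t), \tag{5}$$

where the $b_t$ are rational and each $\Phi_i$ is either $\varphi(p_i)$ or $\varphi(p_i)+\varphi'(q_i)+\varphi''(p_i+q_i)$, with positive filters depending on $i$. Let $v(U)$ be the infimum of $\Lambda$ over all $p_i,q_i\in\mathbb N$.

**Proposition 3.1.** *From $j$ one can compute an expression (5), with $\ell$ and the number of terms independent of $j$, such that:*

*(i) if $j\in H$, then $v(V)>0$ for some admissible $V$;*

*(ii) if $j\notin H$, then $v(U)\le0$ for every bounded $U:\mathbb N\to\mathbb R$.*

*Proof.* Given $U$, put

$$e(p)=U(p)+U(p+1),\qquad y_a(k)=U(kr+3+a)-U(kr+2)\quad(0\le a\le s).$$

Substitute this $y$ in each test and write $p,q$ for $kr,lr$. The resulting expression $\lambda$ makes sense for all $p,q\in\mathbb N$, and its anchor is multiplied by $r$. The absolute values of its coefficients add up to at most 162.

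Add three unary tests: the zero test anchored at $r$, the zero test anchored at $2r$, and $-e(p+r)$ anchored at $r$. For each test define

$$\Phi=\lambda+Ke(p)\ \text{ if it is unary},\qquad \Phi=\lambda+K\big(e(p)+e(q)+e(p+q)\big)\ \text{ otherwise}.$$

All the filters so obtained are positive. Denoting by $\Phi_i^*$ the value at the anchor, set

$$\Lambda=\sum_i(\Phi_i-\Phi_i^*)+R(y).$$

After padding with zero coefficients, this has the shape (5).

(i) Take $y$ from Lemma 3.2(i), scaled so that the sum of all its entries is at most 1. Put $\theta_k=\sum_{l>k}\sum_ay_a(l)$. Define $V(1)=0$, $V(2)=30$, $V(p)=12$ for $3\le p<r$, and, for $k\ge1$,

$$V(kr)=V(kr+1)=10,\quad V(kr+2)=11+\theta_k,\quad V(kr+3+a)=11+\theta_k+y_a(k).$$

This sequence is admissible, since $\theta_{k+1}+y_a(k+1)\le\theta_k$. Moreover $e(p)=20$ if $r$ divides $p$, and $e(p)\ge21$ otherwise.

If all arguments of $\Phi_i$ are multiples of $r$, then $\Phi_i\ge\Phi_i^*$ by Lemma 3.2(i), with equality for the three added tests. Otherwise $\Phi_i-\Phi_i^*\ge K-162\cdot30>0$. Thus $v(V)\ge R(y)>0$.

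(ii) Suppose $v(U)>0$ and put $\varepsilon=R(y)-v(U)$. Placing all variables at their anchors shows that $\varepsilon\ge0$. Moving the variables of one test at a time shows that $\Phi_i\ge\Phi_i^*-\varepsilon$ everywhere.

Let $d_k=e(kr)-e(2r)$. The three added tests give

$$Kd_1\le\varepsilon,\qquad Kd_k\ge-\varepsilon,\qquad d_{k+1}\le Kd_k+2\varepsilon .$$

Hence $d_k\le(K+2)^k\varepsilon$. Every original test therefore satisfies

$$\lambda(k,l)\ge\lambda^*-\big(3K(K+2)^{k+l}+4\big)\varepsilon\ge\lambda^*-\kappa^{k+l}\varepsilon .$$

Lemma 3.2(ii) gives $R(y)\le\varepsilon$, contradicting $v(U)>0$. □

## 4 Undecidability of existence criteria

It remains to turn (5) into a form. A single value $f(x,y)$ is not a form, but it can be simulated, with auxiliary variables $u_0,\dots,u_{r+1}$, by

$$B(x,y)=\frac1r\sum_{i=1}^rT(u_i,x,y)+Q(u_0,\dots,u_r,x)+Q(u_1,\dots,u_{r+1},x).$$

For $x,y\in\mathbb Z_n$, the *gap* $\langle x,y\rangle$ is the number in $\{1,\dots,n\}$ congruent to $y-x$. The quantity $\langle x,y\rangle+\langle y,z\rangle-\langle x,z\rangle$ equals 0 or $n$. In the first case we call $(x,y,z)$ *straight*. An assignment of the variables of a form is straight if every triple of positive weight is straight. For the form (3), this implies that gaps add along $z_0,\dots,z_t$.

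**Lemma 4.1.** *(i) Let $f(x,y)=U(y-x)$ with $U$ periodic. For all $x,y\in\mathbb Z$, the auxiliary variables can be chosen so that $B(x,y)\le f(x,y)+2rU(1)$.*

*(ii) Let $f(x,y)=V(\langle x,y\rangle)$ on $\mathbb Z_n$, with $V$ admissible. Then $B(x,y)\ge f(x,y)$ for every straight assignment.*

*Proof.* (i) Take $u_i=t+i$. The average of $B(x,y)$ as $t$ runs over a period is $U(y-x)+2rU(1)$.

(ii) Write $B=B_0+B_1+B_2$ for the three summands. Put $q=\langle x,y\rangle$, $\alpha=\langle u_r,u_{r+1}\rangle$, $\beta=\langle u_{r+1},x\rangle$ and $p=\alpha+\beta=\langle u_r,x\rangle\ge2$.

Suppose first that $u_0,\dots,u_r$ are consecutive. The sum $V(t)+\dots+V(t+r-1)$ is nonincreasing for $t\ge2$, so $B_0\ge V(q)$. Also

$$B_1=V(p)-V(p+r)\ge0,\qquad B_2=V(\alpha)+V(\beta)-V(p-1+r).$$

If $\alpha=\beta=1$, then $B_1+B_2\ge30-24$. If exactly one of $\alpha,\beta$ equals 1, then $B_2=V(p-1)-V(p-1+r)\ge0$. If neither does, then $B_2\ge8$.

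Suppose now that some gap $\langle u_i,u_{i+1}\rangle$ with $i<r$ exceeds 1. Since $\langle u_i,x\rangle\ge2$ for $i\le r$, we have $B_0\ge V(q)-2$. Since $V(p)+V(\alpha)+V(\beta)\ge20$, we have $B_1+B_2\ge10+20-24=6$. In all cases $B\ge V(q)$. □

**Theorem 4.1.** *There is an integer $N$ such that no algorithm decides, given the weights of a form in $N$ variables, whether the form is sufficient. More precisely, the set of sufficient forms in $N$ variables is $\Pi^0_1$-complete.*

*Proof.* The set is $\Pi^0_1$ by Remark 2.1. Given $j$, we compute a form $F$, in a number of variables bounded independently of $j$, that is sufficient if and only if $j\notin H$.

*Construction.* Take $\Lambda$ from Proposition 3.1. For a filter $\varphi$, let $\varphi^\pm(p)=\varphi(p)\pm U(p)$. Choose an integer $M$ with $M\ge6\sum|b_t|$ and $M\ge6(1+\sum|\alpha_i|)$ for every filter in $\Lambda$.

For a filter $\varphi$ with coefficients $\alpha_i$ and partial sums $\sigma_i>0$, introduce new variables $x_1,\dots,x_\ell$ and put

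$$G_\varphi(z,x_0)=\sum_{i=0}^\ell\alpha_if(z,x_i)+\sum_{i=0}^{\ell-1}(M+\sigma_i)f(x_i,x_{i+1}).$$

Summation by parts gives

$$G_\varphi(z,x_0)=\sum_{i=0}^{\ell-1}\sigma_iT(z,x_i,x_{i+1})+\sigma_\ell f(z,x_\ell)+M\sum_{i=0}^{\ell-1}f(x_i,x_{i+1}). \tag{6}$$

Replace the three kinds of terms of $\Lambda$ as follows, using disjoint sets of variables:

$$\begin{aligned}
\varphi(p)\ &\longmapsto\ G_\varphi(x,y),\\
\varphi(p)+\varphi'(q)+\varphi''(p+q)\ &\longmapsto\ T(x,y,z)+G_{\varphi^-}(x,y)+G_{(\varphi')^-}(y,z)+G_{(\varphi'')^+}(x,z),\\
\sum_{t=1}^\ell b_tU(t)\ &\longmapsto\ \sum_{t=1}^\ell b_tf(x_0,x_t)+M\sum_{i=0}^{\ell-1}f(x_i,x_{i+1}).
\end{aligned}$$

Call the sum $G$. By (6), and by (3) for the negative $b_t$, it is a nonnegative combination of terms $T$ and of single values of $f$. Let $\gamma>0$ be the total weight of these single values. Replace each of them by a copy of $B$ with its own auxiliary variables. The result is the form $F$.

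*The case $j\notin H$.* Suppose $F$ is not sufficient, and take $U$ as in Proposition 2.1(ii). Fix any $p_i,q_i\in\mathbb N$. In the $i$-th term choose $y-x=p_i$ and, if $z$ occurs, $z-y=q_i$. Let every chain $x_0,\dots,x_\ell$ consist of consecutive integers.

Since $U(1)<0$, these choices give $G\le\Lambda$. By Lemma 4.1(i), the remaining variables can be chosen so that

$$0\le F\le\Lambda+2r\gamma\,U(1).$$

Hence $v(U)\ge-2r\gamma U(1)>0$, contrary to Proposition 3.1(ii). So $F$ is sufficient.

*The case $j\in H$.* Take an admissible $V$ with $\eta:=v(V)>0$. Let $n>\ell$ and $g(x,y)=V(\langle x,y\rangle)$ on $\mathbb Z_n$. We claim that $F$, evaluated on $g$, is at least $\eta$ at every straight assignment. By Lemma 4.1(ii), it is enough to prove this for $G$.

Consider a term $G_\varphi(z,x_0)$, and let $p=\langle z,x_0\rangle$. If its chain is consecutive, straightness in (6) gives $\langle z,x_i\rangle=p+i$, and the term equals $\varphi(p)$ computed from $V$. Otherwise some $g(x_i,x_{i+1})$ is at least 10, and the term is at least

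$$10M-30\sum|\alpha_i|\ \ge\ 30\sum|\alpha_i|\ \ge\ \varphi(p).$$

The same argument shows that the last term of $G$ is at least $\sum b_tV(t)$. In a term of the second kind, $(x,y,z)$ is straight, so its three gaps are $p$, $q$ and $p+q$. Then $T(x,y,z)$ exactly compensates the changes made to the three filters. Thus $G$ is at least a value of $\Lambda$ for $V$, and the claim follows.

Let $w$ be the least positive weight of $F$, and put

$$\delta=\frac{\eta}{|F|},\qquad C=\frac{30|F|+\eta}{w},\qquad f(x,y)=g(x,y)+\frac Cn\langle x,y\rangle-\delta .$$

Passing from $g$ to $f$ changes $T$ by $-\delta$ on straight triples and by $C-\delta$ on the others. At a straight assignment, therefore, $F\ge\eta-\delta|F|=0$. At any other assignment, since $T\ge-30$ for $g$, we have $F\ge-30|F|-\delta|F|+Cw=0$. Hence $f\in\mathcal A_F$.

The constants $C$ and $\delta$ do not depend on $n$. For $n$ large we get $f(x,x+1)=C/n-\delta<0$ for every $x$. So (EP) has no solution, and $F$ is not sufficient. □

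The existence proofs for compact domains in [8] minimize $f(z,\cdot)$ or $-f(\cdot,z)$. More generally, we say that $F$ is *solved by sections* if there are $k\ge0$ and rational numbers $\alpha_i,\beta_i,\tau$ with the following property. For every $D$, every $f\in\mathcal A_F$ and all $z_1,\dots,z_k\in D$, each minimizer of

$$\psi(x)=\tau f(x,x)+\sum_{i=1}^k\big(\alpha_if(z_i,x)+\beta_if(x,z_i)\big)$$

solves (EP).

**Corollary 4.1.** *Let $N$ be as in Theorem 4.1.*

*(i) Some sufficient form in $N$ variables is not solved by sections.*

*(ii) For every recursively enumerable list $F_1,F_2,\dots$ of sufficient forms, in any numbers of variables, there is a sufficient form $F$ in $N$ variables with $\mathcal A_F\not\subseteq\mathcal A_{F_i}$ for all $i$.*

*(iii) For forms in $N$ variables that are not sufficient, the least cardinality of a counterexample is not bounded by any computable function of the weights.*

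*(iv) If ZFC is consistent, some form in $N$ variables is sufficient but cannot be proved sufficient in ZFC.*

*(v) For forms in $N$ variables with $|F|=1$, the approximate existence property of Proposition 2.2 is undecidable.*

*Proof.* By Theorem 4.1 and Remark 2.1, the sufficient forms in $N$ variables cannot be recursively enumerated.

(i) A choice of coefficients fails exactly when some $f\in\mathcal A_F$ on the $k+2$ formal points $z_1,\dots,z_k,x,y$ has $f(x,y)=-1$ while $x$ minimizes $\psi$. This is a linear feasibility problem. So the forms solved by sections can be enumerated, and they are sufficient by Weierstrass' theorem.

(ii) The inclusion $\mathcal A_F\subseteq\mathcal A_{F_i}$ can be tested by linear programming, on a set with as many points as $F_i$ has variables. If (ii) failed, the sufficient forms could be enumerated.

(iii) With such a bound, it would suffice to test finitely many periods in Proposition 2.1(ii).

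(iv) A finite rational counterexample can be verified in ZFC. If ZFC is consistent, the provably sufficient forms are therefore sufficient, and they can be enumerated.

(v) Normalize the weights and apply Proposition 2.2. □

**Remark 4.1.** Theorem 4.1 relates to the earlier results as follows.

- (a) Every form is implied by (1). Thus the undecidability already occurs among generalizations of Theorem 3.1 in [8] for continuous bifunctions.
- (b) By Proposition 2.1, it is undecidable whether one inequality (2) implies the cyclic antimonotonicity used in [7]. In contrast, linear programming decides whether it implies (1).
- (c) As in Theorem 3.1 of [8], no condition is imposed on the diagonal, and our counterexamples have a positive constant diagonal. For bifunctions vanishing on the diagonal we claim only the approximate statement of Corollary 4.1(v).
- (d) The integer $N$ is very large, and we have not estimated it.

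## 5 Existence criteria for systems of equilibrium problems

Let $I$ be a nonempty finite set, $D=\prod_{i\in I}D_i$ and $f_i:D\times D_i\to\mathbb R$. The associated system asks for

$$\bar x\in D\ \text{ such that }\ f_i(\bar x,y_i)\ge0\ \text{ for all } i\in I,\ y_i\in D_i. \tag{SEP}$$

Condition (7) of [8] says that every bifunction $(x,y)\mapsto f_i(x,y_i)$ belongs to $\mathcal A$. We call a form $F$ *sufficient for systems indexed by $I$* if (SEP) is solvable whenever the $D_i$ are nonempty compact metric spaces, the $f_i$ are continuous, and these bifunctions belong to $\mathcal A_F$. We do not require $f_i(x,x_i)=0$.

**Theorem 5.1.** *For every nonempty finite $I$, a form is sufficient for systems indexed by $I$ if and only if it is sufficient. In particular, this property is undecidable for forms in $N$ variables, with $N$ as in Theorem 4.1.*

*Proof.* A counterexample for (EP) gives one for (SEP) by taking all the other sets $D_i$ to be singletons, with $f_i=0$.

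Conversely, let $F$ be sufficient. By the finite intersection property we may assume that the sets $D_i$ are finite. On $D_i$, draw an arc from $a$ to $b$ if $f_i(x,b)<0$ for some $x\in D$ with $x_i=a$. A directed cycle, possibly a loop, would give points $x^0,\dots,x^n=x^0$ of $D$ with

$$\sum_{t=0}^{n-1}f_i(x^t,x^{t+1}_i)<0,$$

contrary to Proposition 2.1(iii). Hence each $D_i$ has a point $\bar x_i$ with no outgoing arc, and $\bar x=(\bar x_i)_{i\in I}$ solves (SEP). The last statement follows from Theorem 4.1. □
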